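\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calerr}{\mathrm{calerr}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Lab}{\mathsf{L}}

\title{A Short Proof that Sequential Calibration Beats $T^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dagan, Daskalakis, Fishelson, Golowich, Kleinberg and Okoroafor proved that $T$ adversarial bits can be forecast with expected $\ell_1$ calibration error $O(T^{2/3-c})$ for some $c>0$. Their proof bounds the value of a combinatorial game, \emph{sign preservation with reuse}, and then turns strategies for that game into forecasters.

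We give short, self-contained proofs of both steps. For the game, we use an inductive bound that is affine in the number of rounds. The resulting strategy needs no doubling trick, and its analysis has two cases, each settled by linear arithmetic. For the reduction, we play the $k$th use of an interval in the $k$th copy of the game, so that every move is automatically legal. Smaller exponents than ours are known; our contribution is the simplicity of the proof.
\end{abstract}

\section{Introduction}

Probability forecasts are \emph{calibrated} when they can be read as frequencies: among the occasions on which the forecast is $p$, the event should happen about a $p$ fraction of the time \cite{Daw82}. Foster and Vohra \cite{FV98} showed that a randomized forecaster can achieve this with no assumption on how the outcomes are generated.

\paragraph{Sequential calibration}
For predictions $p_1,\dots,p_T\in[0,1]$ and outcomes $y_1,\dots,y_T\in\{0,1\}$, the \emph{calibration error} is
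\begin{equation}\label{eq:calerr}
\calerr(T):=\sum_{p}\Big|\sum_{t\le T:\ p_t=p}(y_t-p)\Big|.
\end{equation}
The classical bound on its expectation is $O(T^{2/3})$ \cite{FV98,Har23}. Qiao and Valiant \cite{QV21} proved a lower bound of $\Omega(T^{0.528})$ by means of a game in which signs are placed on a row of cells and later erased. Dagan et al.\ \cite{DDF25} used a variant of this game to obtain the first exponent below $2/3$. Write $\opt(n,s)$ for the value of their variant with $n$ cells and $s$ rounds (Section~\ref{sec:spr}). They showed that $\opt(n,n)=O(n^{1-\eps})$ for some $\eps>0$, and deduced a calibration bound of $O(T^{2/3-\eps/18})$.

Both parts of that proof are intricate. The game strategy passes through four phases and restarts by a doubling trick, and its analysis takes five case lemmas and eight analytic lemmas. The reduction rewinds the strategy to delete wasted moves, and then bounds the length of the resulting ``reduced transcripts'' by a charging argument.

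Dai and Fishelson \cite{DF26} cut the four phases to two and obtained an explicit exponent, about $0.66294$. Their proof keeps the restarts and the reduced transcripts. It also maintains a second invariant for signs inherited across restarts, and uses six parameters found by numerical search. Zhang \cite{Zha26} built a polynomial-time forecaster on top of the procedure of \cite{DDF25}. Chen \cite{Che26} reached the exponent $0.65574$ using inequalities certified in interval arithmetic. Zou \cite{Zou26} and Noarov \cite{Noa26} showed that the game determines the optimal exponent exactly. Zou bounds this exponent by $0.6379$ with computer-assisted checks, and Noarov bounds it by $0.60791$ through a weighted game and an entropy formula. We pursue a different goal.

\begin{question}\label{q:short}
Can the $T^{2/3}$ barrier be broken by an argument short enough to give in full, with all constants, in one lecture?
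\end{question}

\paragraph{Our contributions}
We answer Question~\ref{q:short} with new proofs of the two statements below, each about a page long. The first is the reduction. It implies the upper-bound half of \cite[Theorem 1.2]{DDF25}, because $\eps/(9+6\eps)>\eps/18$.

\begin{theorem}[Reduction]\label{thm:reduction}
Let $0<\eps\le1$, and suppose that $\opt(n,n)=O(n^{1-\eps})$. Then for every horizon $T$ some forecaster guarantees, against every adaptive adversary,
\[
\E[\calerr(T)]=O\big(T^{\frac23-\frac{\eps}{9+6\eps}}\big).
\]
\end{theorem}

Dai and Fishelson \cite{DF26} derive the same exponent from the two-parameter bound $\opt(n,s)=O(n^\alpha s^\beta)$ with $\alpha+\beta=1-\eps$. The second statement is the main theorem of \cite{DDF25} (Theorem 1.3 there), with explicit constants.

\begin{theorem}[Upper bound]\label{thm:main}
Let $\eps=1/1200$. Then $\opt(n,n)\le5n^{1-\eps}$ for all $n\ge1$. Consequently, some forecaster has expected calibration error $O(T^{2/3-\eps/18})$ against every adaptive adversary.
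\end{theorem}

We have not optimized $\eps$, and our exponent is weaker than the explicit ones quoted above. The only outside tool we use is the minimax theorem for finite games, and Appendix~\ref{app:explicit} shows how to avoid it.

Several ingredients come from earlier work. Halving the board, trading pluses against minuses, and skewing that trade in the half that lags behind are ideas of \cite{DDF25}. So are the removal and placement of bias and the use of nested dyadic intervals. The minimax step is Hart's \cite{Har23}. Zou \cite[Sections 3 and 4.1]{Zou26} also labels arbitrary sequences of cells, and spreads repeated visits over several sequences by a different rule. What we add is the affine inductive bound (Lemma~\ref{lem:labeler}), the one-time adjustment that proves it, and the assignment of moves to games in Algorithm~\ref{alg:round}.

\section{Preliminaries}

\subsection{The forecasting game}
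Knowing the horizon $T$, the forecaster fixes a finite set $P\subset[0,1]$. In round $t$, the forecaster picks $p_t\in P$ and the adversary simultaneously picks $y_t\in\{0,1\}$. Each may use private randomness and the history $H_t=(p_u,y_u)_{u<t}$. The forecaster's loss is \eqref{eq:calerr}. We write $[n]=\{1,\dots,n\}$.

\subsection{Sign preservation with reuse}\label{sec:spr}
The game $\mathrm{SPR}(n,s)$ of \cite{DDF25} starts with a row of $n$ empty cells and lasts at most $s$ rounds. In each round, Player-P either stops the game or points at an empty cell $x$. Player-L then removes any minuses it wishes from the left of $x$ and any pluses it wishes from the right of $x$, and puts a plus or a minus in $x$. Player-P wants many signs on the final board, and Player-L wants few. The value of the game is $\opt(n,s)$.

The game is finite and has perfect information. So Player-L has a deterministic \emph{optimal strategy}, which leaves at most $\opt(n,s)$ signs whenever play stops.

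For the induction it is convenient to drop the requirement that $x$ be empty. A \emph{labeler} is a deterministic rule that is shown an arbitrary sequence of cells $x_1,x_2,\dots$ and answers each with a sign before seeing the next. A visit to $x$ \emph{erases} all pluses strictly to its right and all minuses strictly to its left. A sign \emph{survives} if it has not been erased. Let $S^+$ be the number of \emph{cells} that hold a surviving plus, and let $S^-$ be the number that hold a surviving minus.

\begin{fact}\label{fact:spr}
If Player-L follows a labeler and always removes every sign it can, then the board holds exactly $S^++S^-$ signs.
\end{fact}

Indeed, the signs on the board are the surviving ones, and they occupy distinct cells.

\begin{fact}\label{fact:sub}
Suppose that a labeler passes each round to one of several other labelers, each of which sees only its own rounds. Then $S^+$ is at most the sum of their values of $S^+$, each computed on its own subsequence. The sum may omit any labeler whose pluses have all been erased in the full sequence. The same holds for $S^-$ and minuses.
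\end{fact}

This is because a sign that survives in the full sequence also survives in any subsequence containing it.

\section{Overview of Theorem~\ref{thm:main}: an affine bound}\label{sec:overview}

The strategies of \cite{DDF25,DF26} maintain a bound of the form $n^\alpha t^\beta$ after $t$ rounds, where $\alpha+\beta<1$. Running one copy on each half of the board can exceed this bound by the factor $2^{1-\alpha-\beta}$. The excess grows with $t$, so it must be recovered again at every time scale. This is why those strategies restart.

We instead maintain bounds of the form
\[
S^+\le a\,(t+F),\qquad S^-\le b\,(t+F),
\]
and call $a,b$ the \emph{rates} and $F$ the \emph{overhead}. If we run one copy on each half, the terms in $t$ add up exactly, and the overhead becomes $2F$. We need it to grow by a factor smaller than $2$. So it is enough to save a constant fraction of $F$, \emph{once}.

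We make this saving on the first $m\approx F$ visits to each half. Our overhead will be proportional to a large negative power of $ab$. A copy with a slightly larger product of rates therefore has negligible overhead, and we can afford three such copies for these early visits.

\paragraph{Case 1: some half gets fewer than $m$ visits}
That half never starts its copy with rates $(a,b)$, which saves a whole $F$. This more than pays for the higher rates on the early visits.

\paragraph{Case 2: both halves get at least $m$ visits}
Say the left half gets there first. Its $m$th visit erases all pluses placed so far on the right. The $m$th visit to the right comes later, and erases all early minuses on the left. This leaves room for extra minuses, so the right half can finish its early visits with a high rate for minuses and a low rate for pluses. For each sign, the $2m$ early visits then cost only as much as $1.8m$ ordinary visits.

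\section{From Sign Preservation to Calibration}\label{sec:reduction}

In this section we prove Theorem~\ref{thm:reduction}. Assume that $\opt(N,N)\le CN^{1-\eps}$ for all $N$. Implied constants may depend on $C$ and $\eps$.

\subsection{Online rounding}
The core of the reduction is deterministic. Numbers $e_1,\dots,e_T\in[0,1]$ arrive one at a time, and each $e_t$ must be replaced at once by a prediction $p_t$. The \emph{bias} at $p$ is
\[
B(p):=\sum_{u:\ p_u=p}(e_u-p),
\]
where the sum is over the rounds played so far. We want few distinct predictions and small total bias.

\paragraph{Setup for Algorithm~\ref{alg:round}}
Fix $n\in[T]$ and put $K=\lceil T/n\rceil$. For each \emph{level} $j\ge0$, partition $[0,1]$ into $N_j=2^jn$ intervals of equal length, each of the form $[l,r)$ except that the last is closed. For each $j\ge0$ and $k\in[K]$, let $G_{j,k}$ be a copy of $\mathrm{SPR}(N_j,N_j)$ whose cells are the intervals of level $j$. In every copy, Player-L follows an optimal strategy. An interval is \emph{full} once the algorithm has used it $K$ times.

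\begin{algorithm}[ht]
\caption{Rounding the input $e_t$}\label{alg:round}
\begin{algorithmic}[1]
\If{some $p\ge e_t$ has $B(p)>1$, or some $p\le e_t$ has $B(p)<-1$}\label{line:test}
  \State Predict the smallest such $p$. \Comment{bias removal}
\Else \Comment{bias placement}
  \State Use the longest interval $I\ni e_t$ that is not full.
  \State If $I$ has level $j$ and this is its $k$th use, point at $I$ in $G_{j,k}$.
  \State Predict the left endpoint of $I$ if Player-L places a plus, and the right endpoint otherwise.
\EndIf
\end{algorithmic}
\end{algorithm}

No cell is pointed at twice in the same game. Hence every move is at an empty cell, and $G_{j,k}$ lasts at most $N_j$ rounds.

\begin{lemma}\label{lem:round}
For every input sequence, Algorithm~\ref{alg:round} makes at most $2n+1$ distinct predictions, all multiples of $1/N_n$, and ends with
\[
\sum_p|B(p)|=O\big(n+Tn^{-1-\eps}\big).
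\]
\end{lemma}

\begin{proof}
At most $T/K\le n$ intervals become full. An interval is used only when all the longer intervals containing it are full. So its level is at most $n$, and each of its endpoints is either a multiple of $1/n$ or the midpoint of a full interval. Bias removal only repeats an earlier prediction. This proves the claims about the predictions.

Give each sign a weight equal to the length of its interval, and attach it to the endpoint that was predicted when it was placed. Let $W^+(p)$ and $W^-(p)$ be the total weights of the pluses and of the minuses that are attached to $p$ and still on their boards. We claim that at all times and for all $p$,
\begin{equation}\label{eq:invariant}
-1-W^-(p)\ \le\ B(p)\ \le\ 1+W^+(p).
\end{equation}
This holds initially. Bias removal changes no board, and moves $B(p_t)$ towards zero by at most $1<|B(p_t)|$. So it preserves \eqref{eq:invariant}.

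In bias placement, Player-L first removes some signs. A removed plus lies to the right of $I$, so it is attached to some $p\ge e_t$. Since the test in line~\ref{line:test} failed, $B(p)\le1$, and lowering $W^+(p)$ cannot violate \eqref{eq:invariant}. Player-L then places a sign. A new plus raises $W^+(p_t)$ by $|I|$ and raises $B(p_t)$ by $e_t-p_t\in[0,|I|]$, which also preserves \eqref{eq:invariant}. Both steps are symmetric for minuses, so the claim holds.

Now sum \eqref{eq:invariant} over the predicted values. Level $j$ has $K$ games, and each holds at most $CN_j^{1-\eps}$ signs of weight $1/N_j$. Therefore
\[
\sum_p|B(p)|\le2n+1+CK\sum_{j\ge0}(2^jn)^{-\eps}=O\big(n+Tn^{-1-\eps}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}
\begin{proof}
Let $P$ consist of the multiples of $1/N_n$ in $[0,1]$. Both players of the forecasting game then have finitely many pure strategies. By the minimax theorem, it suffices to find a good reply to each fixed mixed strategy of the adversary. Given such a strategy, the forecaster computes $e_t=\Pr[y_t=1\mid H_t]$ and passes it to Algorithm~\ref{alg:round}. Put
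\[
M(p):=\sum_{t:\ p_t=p}(y_t-e_t),\qquad\text{so that}\qquad\calerr(T)=\sum_{p\in P}|B(p)+M(p)|.
\]
Since $H_t$ determines $p_t$, each $M(p)$ is a sum of martingale differences. Thus
\begin{equation}\label{eq:variance}
\E\sum_{p\in P}M(p)^2=\sum_{t=1}^T\E(y_t-e_t)^2\le T.
\end{equation}
On every run, at most $2n+1$ of the $M(p)$ are nonzero. The Cauchy--Schwarz and Jensen inequalities give $\E\sum_p|M(p)|\le\sqrt{(2n+1)T}$. By Lemma~\ref{lem:round} and $n\le T$,
\[
\E[\calerr(T)]=O\big(\sqrt{nT}+Tn^{-1-\eps}\big).
\]
For $n=\lceil T^{1/(3+2\eps)}\rceil$, both terms have exponent $\frac{2+\eps}{3+2\eps}=\frac23-\frac{\eps}{9+6\eps}$.
\end{proof}

\section{A labeler for the sign-preservation game}\label{sec:labeler}

\subsection{The strategy and its guarantee}
For an integer $d\ge0$ and rates $a,b>0$, define the overhead
\[
F_d(a,b):=\frac{1.94^{\,d}}{(ab)^{25}}.
\]
Algorithm~\ref{alg:label} defines a labeler $\Lab_d(a,b)$ on $2^d$ cells. Outside the base cases, it passes each round to one of at most five labelers, each working on one half of the board. Each half has its own \emph{opening} copy and its own \emph{main} copy. The half that is slower to receive $m$ visits also gets a \emph{catch-up} copy. No copy is ever restarted.

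\begin{algorithm}[ht]
\caption{How $\Lab_d(a,b)$ answers a visit to cell $x$}\label{alg:label}
\begin{algorithmic}[1]
\If{$d=0$ or $ab\ge1$}
  \State \Return a plus if $a\ge b$, and a minus otherwise.
\EndIf
\State Let $m=\lfloor F_{d-1}(a,b)\rfloor$, and let $h$ be the half containing $x$.
\If{$h$ was visited at least $m$ times before this round}
  \State Ask the main copy on $h$, which runs $\Lab_{d-1}(a,b)$.
\ElsIf{the other half has been visited fewer than $m$ times}
  \State Ask the opening copy on $h$, which runs $\Lab_{d-1}(1.1a,\,1.1b)$.
\Else
  \State Ask the catch-up copy on $h$, which runs
  $\begin{cases}\Lab_{d-1}(0.7a,\,1.8b)&\text{if $h$ is the right half,}\\ \Lab_{d-1}(1.8a,\,0.7b)&\text{if $h$ is the left half.}\end{cases}$
\EndIf
\State \Return the answer of that copy.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:labeler}
For all $d\ge0$ and $a,b>0$, after any sequence of $t$ visits, the labeler $\Lab_d(a,b)$ satisfies
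\[
\max\Big\{\frac{S^+}{a},\ \frac{S^-}{b}\Big\}\le t+F_d(a,b).
\]
\end{lemma}

We first deduce the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $n,s\ge1$, let $d=\lceil\log_2n\rceil$, and regard the board as the first $n$ of $2^d$ cells. Take $a=b=(1.94^d/s)^{1/50}$, so that $F_d(a,b)=s$. Fact~\ref{fact:spr} and Lemma~\ref{lem:labeler} give
\[
\opt(n,s)\le4as=4\cdot1.94^{d/50}s^{49/50}.
\]
Since $2^{-1/24}\ge1-(\ln2)/24>0.97$, we have $1.94<2^{23/24}$. As $2^d<2n$, it follows that
\[
\opt(n,s)\le4\,(2n)^{23/1200}s^{49/50}\le5\,n^{23/1200}s^{49/50}.
\]
For $s=n$ this is $5n^{1-1/1200}$. Theorem~\ref{thm:reduction} now gives the calibration bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:labeler}}
\begin{proof}
We induct on $d$, proving the bound for all $a,b$ at once.

\paragraph{Base cases}
Suppose that $d=0$ or $ab\ge1$. By symmetry take $a\ge b$, so that $S^-=0$. If $ab\ge1$, then $a\ge1$ and $S^+/a\le t$. If $ab<1$, there is only one cell, and $S^+/a\le1/a\le(ab)^{-1/2}\le F_0(a,b)$.

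\paragraph{Setup for the inductive step}
Let $d\ge1$ and $ab<1$, and write $F=F_{d-1}(a,b)$. Then $F>1$, so $m=\lfloor F\rfloor$ satisfies $F/2\le m\le F$. We must bound $S^+/a$ and $S^-/b$ by $t+1.94F$.

Reflecting the board exchanges the roles of the two signs and of $a$ and $b$. So we may assume that if either half has reached $m$ visits, the left half did so first. The copies are then as follows, where the factors are the numbers multiplying $a$ and $b$ in their rates.
\begin{center}
\begin{tabular}{lccc}
\hline
copy & plus factor & minus factor & overhead\\
\hline
left opening & $1.1$ & $1.1$ & $\le F/100$\\
right opening & $1.1$ & $1.1$ & $\le F/100$\\
right catch-up & $0.7$ & $1.8$ & $\le F/100$\\
each of the two main copies & $1$ & $1$ & $F$\\
\hline
\end{tabular}
\end{center}
The overhead bounds hold because $0.7\cdot1.8>1.1^2$ and $1.1^{50}>1.6^{10}>100$.

Fix a sign. By Fact~\ref{fact:sub} and the inductive hypothesis, a copy with factor $c$ for that sign contributes to $S^+/a$ (respectively, $S^-/b$) at most
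\[
c\cdot(\text{its number of rounds})+c\cdot(\text{its overhead}).
\]
An unused copy contributes nothing. For the first three copies, the overhead terms add up to at most $(1.1+1.1+1.8)F/100=0.04F$.

\paragraph{Case 1: the right half has fewer than $m$ visits}
At most one main copy has been used. The first $m$ visits on the left have factor $1.1$, any later ones have factor $1$, and the visits on the right have factor at most $1.8$. So both $S^+/a$ and $S^-/b$ are at most
\[
t+0.1m+0.8m+0.04F+F\ \le\ t+1.94F.
\]

\paragraph{Case 2: both halves have at least $m$ visits}
Let $r<m$ be the number of visits to the right half before the $m$th visit to the left. The left opening copy has had $m$ rounds, the right opening copy $r$, the catch-up copy $m-r$, and the main copies $t-2m$ together.

The $m$th visit to the left half erased every plus of the right opening copy. The $m$th visit to the right half came later, and erased every minus of the left opening copy. By Fact~\ref{fact:sub}, we may omit the right opening copy when counting pluses, and the left one when counting minuses. The rounds of the first three copies therefore contribute at most
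\begin{align*}
1.1m+0.7(m-r)&\le1.8m\quad\text{to } S^+/a,\\
1.1r+1.8(m-r)&\le1.8m\quad\text{to } S^-/b.
\end{align*}
Since $m\ge F/2$, both $S^+/a$ and $S^-/b$ are at most
\[
1.8m+(t-2m)+0.04F+2F\ =\ t+2.04F-0.2m\ \le\ t+1.94F.\qedhere
\]
\end{proof}

\appendix

\section{An explicit forecaster for Section~\ref{sec:reduction}}\label{app:explicit}

This appendix is not needed for the theorems. It replaces the minimax step by the hedging device of \cite{Fos99,FH21}. Zhang \cite{Zha26} removed the corresponding step from \cite{DDF25} using approachability.

Lemma~\ref{lem:round} holds for all inputs, so the forecaster may choose $e_t\in\{0,1/T,\dots,1\}$ itself. At the start of round $t$, let $g(e)$ be the current value of $M(p)$ at the prediction $p$ that Algorithm~\ref{alg:round} would make on input $e$. Note that $|g|\le T$.

If $g(0)\le0$, take $e_t=0$. Otherwise, if $g(1)\ge0$, take $e_t=1$. In both cases $g(e_t)(y_t-e_t)\le0$. In the remaining case some grid point $e$ has $g(e)>0\ge g(e+1/T)$. Draw $e_t$ from $\{e,e+1/T\}$ so that $\E\,g(e_t)=0$. Then, for either outcome $y$,
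\[
\E[g(e_t)(y-e_t)]=\E[g(e_t)(e-e_t)]\le1.
\]
Round $t$ increases $\sum_pM(p)^2$ by $2g(e_t)(y_t-e_t)+(y_t-e_t)^2$. Given the past, $y_t$ is independent of the draw of $e_t$, so this increase has expectation at most $3$. Hence $\E\sum_pM(p)^2\le3T$. This replaces \eqref{eq:variance}, and the rest of the proof of Theorem~\ref{thm:reduction} goes through with a larger constant.

\end{document}
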